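\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sx}{\mathsf{S}\,}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\Vert\,#2\right)}

\title{A Single Gaussian Potential Makes\\
Inverse Entropic Optimal Transport Universal:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse entropic optimal transport describes conditional distributions
$\pi^*(\cdot|x)$ through a cost and a potential. \citet{source} proposed a
log-sum-exp cost with ReLU coefficients and a Gaussian mixture potential. Their
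main theorem says that this model is a universal approximator in
Kullback--Leibler (KL) divergence, and their argument rests on an approximation
theory for networks with values in metric spaces. We give a short elementary
proof. It uses one Gaussian in the potential, explicit networks with three
hidden layers, and one inequality for the logarithm, applied twice. The target
needs only a finite second moment in $y$ and a finite conditional entropy.
These conditions are also necessary whenever $x$ has a finite second moment.
The same proof gives the uniform estimates on compact sets.
\end{abstract}

\section{Introduction}\label{sec:intro}

Maximum likelihood fits a conditional model $\pi^\theta(y|x)$ by reducing its
KL divergence from the data distribution $\pi^*$. It is therefore important to
know whether this divergence can be made small within the model class.
\citet{source} study the question for EBiEOT-GMM, their model for
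semi-supervised domain translation based on inverse entropic optimal transport
(OT). Their Theorem~3.3 states that it can, under mild assumptions.

Their argument first shows that the space of densities is quantizable and
approximately simplicial. It then invokes a universal approximation theorem for
maps into such spaces \citep[Theorem~3.8]{acciaio}, and finally a reverse
Pinsker inequality \citep{sason}. The last step needs positive lower bounds on
densities, which cannot hold on a whole Euclidean space
(\S\ref{sec:original}). The classical alternative \citep{norets} requires local
regularity of the target, and it controls the tails with a Gaussian component
of a separate variance. This leads us to ask: \textit{Does universality of this
model follow directly from basic real analysis?}

We show that it does. Our \textbf{contributions} are as follows.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
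\item We reduce the problem to mixtures of fixed Gaussians with a common
variance, which the model represents exactly with a one-component potential
(\S\ref{sec:reduction}).
\item We prove the joint KL estimate and the uniform estimates on compact sets
by one argument with two short lemmas (\S\ref{sec:theorem}). It uses no
approximation theorem for networks or mixtures, and no result of
\citet{source}.
\item We check that our statement contains the original one, and that its
hypothesis is the weakest possible when $x$ has a finite second moment
(\S\ref{sec:relation}).
\end{enumerate}

\noindent\textbf{Notations.} Inputs $x$ lie in $\R^{D_x}$ and outputs $y$ in
$\R^{D_y}$. We write $\|\cdot\|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$
norms of vectors, and $\|\cdot\|_1$ for the norm of $L^1=L^1(\R^{D_y})$, which
we take as the total variation (TV) distance. Let $t_+=\max\{t,0\}$ and
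$\log^+t=(\log t)_+$. The density of $\cN(0,\sigma^2I)$ on $\R^{D_y}$ is
$\phi_\sigma$. A \textit{kernel} is a jointly Borel function $g(y|x)$ that is a
probability density in $y$ for each $x$. The target $\pi^*$ consists of an
arbitrary Borel probability measure $\pi^*_x$ and a kernel $\pi^*(y|x)$.

\section{Background}

We describe the model (\S\ref{sec:model}) and the theorem to be proved
(\S\ref{sec:original}), and then state the two textbook facts that we use
(\S\ref{sec:facts}).

\subsection{The EBiEOT-GMM Parameterization}\label{sec:model}

Fix $\varepsilon>0$. The cost and the potential of \citet[\S3.3]{source} are
\begin{equation}\label{eq:param}
c^\theta(x,y)=-\varepsilon\log\sum_{m=1}^M v_m(x)\,
e^{\langle a_m(x),y\rangle/\varepsilon},\qquad
f^\theta(y)=\varepsilon\log\sum_{n=1}^N w_n\,\cN(y\,|\,b_n,\varepsilon B_n).
\end{equation}
Here $a_m:\R^{D_x}\to\R^{D_y}$ and $v_m:\R^{D_x}\to\R_+$ are fully connected
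ReLU networks, $w_n\ge0$, $b_n\in\R^{D_y}$, and the matrices $B_n$ are
symmetric positive definite. They define the kernel
\begin{equation}\label{eq:model}
\pi^\theta(y|x)=\frac{1}{Z^\theta(x)}
\exp\Big(\frac{f^\theta(y)-c^\theta(x,y)}{\varepsilon}\Big),
\end{equation}
where $Z^\theta(x)$ is the normalizing constant. Only conditionals are modeled,
so $\pi^\theta$ is given the marginal $\pi^*_x$. Thus
$\KL{\pi^*}{\pi^\theta}=\E_{x\sim\pi^*_x}
\KL{\pi^*(\cdot|x)}{\pi^\theta(\cdot|x)}$.

\subsection{The Universal Approximation Theorem}\label{sec:original}

\textbf{Joint form.} Theorem~3.3 of \citet{source} asserts that, under mild
assumptions, for every $\delta>0$ some model
\eqref{eq:param}--\eqref{eq:model} has $\KL{\pi^*}{\pi^\theta}<\delta$.

\smallskip\noindent
\textbf{Uniform form.} Their Theorem~E.8 makes the assumptions explicit: the
map $x\mapsto\pi^*(\cdot|x)$ is H\"older in TV, and
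$0<\alpha\le\pi^*(y|x)\le\beta$ for some constants $\alpha,\beta$. The
conclusion is approximation in TV, uniformly over $x$ in a compact set. If the
approximant obeys the same bounds, then the KL error is at most a constant
times the TV error.

No probability density is bounded below by $\alpha>0$ on all of $\R^{D_y}$. For
the theorem to have content, the bounds must be read on the support of the
target. Our theorem needs no lower bound, and we recover this reading in
\S\ref{sec:relation}.

\subsection{Two Facts from Real Analysis}\label{sec:facts}

\textbf{Lusin's theorem} \citep[Theorem~17.12]{kechris}. Let $\mu$ be a Borel
probability measure on $\R^{D_x}$, and let $F$ be a Borel map from $\R^{D_x}$
to a separable metric space. For every $\gamma>0$ there is a compact set $K$
with $\mu(K)\ge1-\gamma$ such that $F|_K$ is continuous.

\smallskip\noindent
\textbf{Continuity of translations} \citep[Proposition~8.5]{folland}. For
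$u\in L^1$, the map $b\mapsto u(\cdot-b)$ is continuous into $L^1$. Hence, if
random vectors $Y_k$ converge pointwise to $Y$, bounded convergence gives
\begin{equation}\label{eq:transl}
\big\|\E\,u(\cdot-Y_k)-\E\,u(\cdot-Y)\big\|_1
\le\E\,\big\|u(\cdot-Y_k)-u(\cdot-Y)\big\|_1\longrightarrow0.
\end{equation}

\section{Universal Approximation via a Single Gaussian}

In \S\ref{sec:reduction} we isolate a convex subclass of the model. In
\S\ref{sec:theorem} we state that this subclass is universal and explain the
idea. In \S\ref{sec:relation} we compare the result with the original theorem.
Appendix~\ref{app:proofs} gives the proofs in full.

\subsection{Reduction to Mixtures with a Common Variance}\label{sec:reduction}

A \textit{gate} is a finite family of ReLU networks
$\lambda_m:\R^{D_x}\to(0,1]$, each with at most three hidden layers, whose sum
is identically $1$. For $\sigma>0$, let $\cG_\sigma$ be the set of kernels
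\begin{equation}\label{eq:G}
q(y|x)=\sum_{m=1}^M\lambda_m(x)\,\phi_\sigma(y-y_m),
\end{equation}
where $M\ge1$, $(\lambda_m)$ is a gate and $y_1,\dots,y_M\in\R^{D_y}$.

\begin{proposition}[Exact representation with one Gaussian]\label{prop:embed}
Every $q\in\cG_\sigma$ is a model \eqref{eq:param}--\eqref{eq:model} in which
$N=1$, each $a_m$ is constant, and each $v_m$ is a positive multiple of
$\lambda_m$.
\end{proposition}

\subsection{Universality of the Reduced Class}\label{sec:theorem}

Our integrability hypotheses concern the single function
\[
W(x,y)=\log^+\pi^*(y|x)+\|y\|^2 .
\]

\begin{theorem}[One Gaussian potential is universal]\label{thm:main}
Let $\delta>0$. In each case below there is a model
\eqref{eq:param}--\eqref{eq:model} with the stated property. It has $N=1$,
constant $a_m$, and positive ReLU networks $v_m$ with at most three hidden
layers.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}},leftmargin=*,itemsep=2pt]
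\item If $\E_{x,y\sim\pi^*}W(x,y)<\infty$, then
$\KL{\pi^*}{\pi^\theta}<\delta$.
\item If $K\subset\R^{D_x}$ is a nonempty compact set on which
$x\mapsto\pi^*(\cdot|x)$ is continuous in TV, then
$\sup_{x\in K}\|\pi^*(\cdot|x)-\pi^\theta(\cdot|x)\|_1<\delta$.
\item If, in the setting of \textup{(b)},
$\sup_{x\in K}\E_{y\sim\pi^*(\cdot|x)}(W(x,y)-t)_+\to0$ as $t\to\infty$, then
in addition $\sup_{x\in K}\KL{\pi^*(\cdot|x)}{\pi^\theta(\cdot|x)}<\delta$.
\end{enumerate}
\end{theorem}

\noindent\textbf{The obstacle.} Approximation in TV is easy: freeze $x$ at
finitely many points, convolve with $\phi_\sigma$, and replace each convolution
by a finite sum. To pass to KL, one must keep the approximant from being too
small. Mixing in a small multiple of a Gaussian does this, provided that the
Gaussian is fixed \textit{before} the TV accuracy is chosen. But $\phi_\sigma$
depends on that accuracy, and a fixed Gaussian such as $\phi_1$ has heavier
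tails than any member of $\cG_\sigma$ with $\sigma<1$.

\smallskip\noindent\textbf{The remedy.} We mix twice. First we mix in $\phi_1$,
which lets us choose $\sigma$. Since
$\phi_1=\phi_{\sqrt{1-\sigma^2}}*\phi_\sigma$, the resulting kernel is still a
convolution with $\phi_\sigma$. Now $\sigma$ is fixed, so we may mix in
$\phi_\sigma$ while we discretize this convolution.

\subsection{Relation to the Original Statement}\label{sec:relation}

Assume the hypotheses of \S\ref{sec:original}, with the bounds read on the
support of the target. Part (b) gives the TV claim of Theorem~E.8. If also
$\pi^\theta\ge\alpha$ wherever $\pi^*>0$, then $\log t\le t-1$ gives its KL
claim:
\[
\KL{\pi^*(\cdot|x)}{\pi^\theta(\cdot|x)}
\le\int\frac{\pi^*(y|x)}{\pi^\theta(y|x)}\,
\big|\pi^*(y|x)-\pi^\theta(y|x)\big|\,dy
\le\frac\beta\alpha\,\|\pi^*(\cdot|x)-\pi^\theta(\cdot|x)\|_1 .
\]
If the outputs lie in a bounded set, then $W$ is bounded on the support. Parts
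(a) and (c) then give Theorem~3.3 and the uniform KL estimate with no condition
on the approximant. For unbounded outputs, a tail condition cannot be avoided.

\begin{proposition}[Necessity of the hypothesis]\label{prop:sharp}
If $\E_{x\sim\pi^*_x}\|x\|^2<\infty$ and $\KL{\pi^*}{\pi^\theta}<\infty$ for
some model \eqref{eq:param}--\eqref{eq:model}, with any $M$ and $N$, then
$\E_{x,y\sim\pi^*}W(x,y)<\infty$.
\end{proposition}

So, when $x$ has a finite second moment, Theorem~\ref{thm:main}(a) covers
\textit{every} target for which the conclusion of the original Theorem~3.3 is
true. Density bounds on the support do not suffice by themselves. For example,
let $x$ be Gaussian, and let $y$ be independent of $x$ and uniform on
$\bigcup_{k\ge1}[2^k,2^k+2^{-k}]$. The conditional density equals $1$ on its
support, but $\E y^2=\infty$, so every model has infinite KL error.

\section{Related Works}

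\textbf{Entropic OT.} Gaussian mixture potentials come from \citet{korotin},
whose Theorem~3.4 proves universality for entropic plans with quadratic cost.
For the learned cost \eqref{eq:param}, the only earlier argument we know is
that of \citet{source}.

\smallskip\noindent
\textbf{Mixtures of experts.} The closest KL result is that of
\citet{norets}, and the use of fixed Gaussians with input-dependent weights is
taken from there. He assumes continuity, finite second moments and an
integrable local oscillation of the log-density. He controls the tails by one
wide component, which he notes can be dropped for bounded outputs. His proof
balances three scales and bounds Gaussian Riemann sums pointwise.
\citet{ishtiaque} combine his theorem with ReLU approximation of the logits. We
need only $L^1$ convergence, so the pointwise bounds and the regularity they
require both disappear. The freeze-and-mix scheme of our Lemma~\ref{lem:tv} is
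standard; see \citet{nguyen21} for its use in $L^p$.

\smallskip\noindent
\textbf{Unconditional mixtures.} \citet[Theorem~3.4]{nguyen26} proves that KL
approximation by finite Gaussian mixtures forces a finite second moment, and
Proposition~\ref{prop:sharp} is a conditional version of this fact. His
Theorem~4.2 proves sufficiency for continuous, strictly positive densities $u$
with $\int u\log^+u<\infty$, again using a wide component. Taking $K$ to be a
point in Theorem~\ref{thm:main}(c) removes continuity and positivity.

\smallskip\noindent
\textbf{Defensive mixing.} Mixing in a small multiple of a reference density is
an old device \citep{hesterberg}. \citet[Lemma~4.2]{chen} use it to turn a
Hellinger bound into a KL bound. The stability of a KL infimum under
enlargement of a convex class is studied in work on reverse information
projections \citep{lardy}. Our Lemma~\ref{lem:kl} belongs to this family of
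ideas. It compares two arbitrary kernels, neither of which has to be the
target, and so it can be iterated. We have not seen it iterated elsewhere to
obtain a common variance.

\section{Discussion}

\textbf{Contributions.} Universality of EBiEOT-GMM follows from a ReLU
partition of unity, the continuity of translations, and
inequality~\eqref{eq:key}. The weights $v_m$ alone make the model universal.
Neither a mixture in the potential nor an input-dependent $a_m$ is needed.

\smallskip\noindent
\textbf{Limitations \& Future Work.} Like the original theorem, ours gives no
bound on $M$. It would be useful to know how much a larger $N$ or nonconstant
$a_m$ can save. When $x$ has an infinite second moment, the hypothesis of (a)
is sufficient but no longer necessary: the kernel $\phi_1(y-x)$ is a model for
every law of $x$. We do not characterize the approximable targets in that case.

\appendix
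\section{Proofs}\label{app:proofs}

\subsection{Exact Representation}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Given \eqref{eq:G}, take $N=1$, $w_1=1$, $b_1=0$,
$B_1=(\sigma^2/\varepsilon)I$, $a_m\equiv\varepsilon y_m/\sigma^2$ and
$v_m=e^{-\|y_m\|^2/(2\sigma^2)}\lambda_m$. Then
\[
e^{(f^\theta(y)-c^\theta(x,y))/\varepsilon}
=\sum_m\lambda_m(x)\,\phi_\sigma(y)\,
e^{(2\langle y_m,y\rangle-\|y_m\|^2)/(2\sigma^2)}
=\sum_m\lambda_m(x)\,\phi_\sigma(y-y_m).
\]
Hence $Z^\theta\equiv1$ and $\pi^\theta(y|x)=q(y|x)$.
\end{proof}

\subsection{Universal Approximation}

\textbf{Notation for this section.} Write $p$ for the kernel $\pi^*(y|x)$, and
$g_x=g(\cdot|x)$ for any kernel $g$. To treat all cases of
Theorem~\ref{thm:main} together, let $\mathsf S$ stand for
$\E_{x\sim\pi^*_x}$ in case (a) and for $\sup_{x\in K}$ in cases (b) and (c).
Put
\[
d(g,h)=\Sx\|g_x-h_x\|_1,\qquad J(g)=\Sx\KL{p_x}{g_x}.
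\]
Let $\cH_\sigma$ be the set of kernels
$\sum_j\lambda_j(x)\,(\mu_j*\phi_\sigma)(y)$, where $(\lambda_j)$ is a gate and
the $\mu_j$ are probability measures on $\R^{D_y}$. Splitting measures into
atoms shows that $\cG_\sigma$ consists of those kernels in $\cH_\sigma$ that
arise from finitely supported $\mu_j$. Both sets are convex, since two gates
can be rescaled and concatenated.

\begin{lemma}[Approximation in TV]\label{lem:tv}
In each of the cases \textup{(a)--(c)}:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt,topsep=2pt]
\item $p$ is a $d$-limit of kernels in $\bigcup_{0<\sigma<1}\cH_\sigma$;
\item every kernel in $\cH_\sigma$ is a $d$-limit of kernels in $\cG_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\gamma\in(0,1)$. The map $x\mapsto p_x\in L^1$ is Borel, because $L^1$
is separable and $x\mapsto\|p_x-u\|_1$ is Borel for each $u\in L^1$. In case
(a), Lusin's theorem therefore gives a compact set $K$ with
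$\pi^*_x(K)\ge1-\gamma$ on which this map is continuous. In the other cases
such a compact set of continuity is given.

By uniform continuity, choose $r>0$ such that $\|p_x-p_{x'}\|_1\le\gamma$
whenever $x,x'\in K$ and $|x-x'|_1\le2r$. Cover $K$ by $\ell_1$-balls of radius
$r$ with centers $x_1,\dots,x_k\in K$. Set $s_0=0$, $s_k=1$ and
\begin{equation}\label{eq:gate}
s_j(x)=\min\Big\{1,\ \sum_{i\le j}\big(2-|x-x_i|_1/r\big)_+\Big\},
\qquad 0<j<k.
\end{equation}
The functions $\lambda_j=s_j-s_{j-1}$, $1\le j\le k$, are nonnegative and sum
to $1$. They are ReLU networks with at most three hidden layers, since
$|t|=t_++(-t)_+$ and $\min\{1,t\}=1-(1-t)_+$. For $x\in K$, formula
\eqref{eq:gate} also holds for $j=0$ and $j=k$, so $\lambda_j(x)>0$ implies
$|x-x_j|_1<2r$.

Apply \eqref{eq:transl} to the vectors $\sigma Z\to0$, with $Z$ standard
normal. It gives $\sigma\in(0,1)$ with
$\|p_{x_j}*\phi_\sigma-p_{x_j}\|_1\le\gamma$ for all $j$. Put
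$h_x=\sum_j\lambda_j(x)\,(p_{x_j}*\phi_\sigma)$. Then $\|p_x-h_x\|_1$ is at
most $2\gamma$ on $K$ and at most $2$ everywhere, so $d(p,h)\le4\gamma$.
Finally, replace $\lambda_j$ by $(1-\gamma)\lambda_j+\gamma/k$ to make the
weights positive. The new kernel $h$ lies in $\cH_\sigma$ and satisfies
$d(p,h)\le6\gamma$.

(ii) A random vector with law $\mu_j$ is a pointwise limit of finitely valued
random vectors. By \eqref{eq:transl} with $u=\phi_\sigma$, for each $\gamma>0$
there is a finitely supported probability measure $\mu_j'$ with
$\|\mu_j'*\phi_\sigma-\mu_j*\phi_\sigma\|_1\le\gamma$. Replace each $\mu_j$ by
$\mu_j'$ and keep the gate. This gives a kernel in $\cG_\sigma$ at $d$-distance
at most $\gamma$.
\end{proof}

\begin{lemma}[From TV to KL]\label{lem:kl}
In cases \textup{(a)} and \textup{(c)}, fix $\eta\in(0,\frac12]$. For each
$\sigma>0$ there is a constant $A_\sigma\ge1$ such that, for all kernels $g$
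and $h$,
\[
J\big((1-\eta)h+\eta\phi_\sigma\big)\le J(g)+A_\sigma\,d(g,h)+3\eta .
\]
\end{lemma}

\begin{proof}
For any $A>0$, at every point where $p>0$,
\begin{align}
\log\frac{p}{h+\eta\phi_\sigma}
&=\log\frac{p}{g+p/A}+\log\frac{g+p/A}{h+p/A}
+\log\frac{h+p/A}{h+\eta\phi_\sigma}\notag\\
&\le\log\frac pg+\frac{A\,|g-h|}{p}+\log^+\frac{p}{A\eta\phi_\sigma}.
\label{eq:key}
\end{align}
The second term is bounded using $\log z\le z-1$, and the third using
$\frac{h+a}{h+b}\le\max\{1,\frac ab\}$ for $a,b>0$.

Since $-\log\phi_\sigma$ is quadratic, there is $C=C(\eta,\sigma)>0$ with
$\log\frac{p}{\eta\phi_\sigma}\le C(W+1)$. Choose $t\ge0$ such that
\[
C\cdot\Sx\!\int p\,(W-t)_+\,dy\le\eta .
\]
This is possible by dominated convergence in case (a) and by hypothesis in case
(c). With $A=A_\sigma=e^{C(t+1)}$, the last term of \eqref{eq:key} is at most
$C(W-t)_+$.

The kernel $q=(1-\eta)h+\eta\phi_\sigma$ satisfies
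$q\ge(1-\eta)(h+\eta\phi_\sigma)$, and $-\log(1-\eta)\le2\eta$. Integrating
\eqref{eq:key} against $p\,dy$ therefore gives, for each $x$,
\[
\KL{p_x}{q_x}\le\KL{p_x}{g_x}+A_\sigma\|g_x-h_x\|_1
+C\int p\,(W-t)_+\,dy+2\eta .
\]
Now apply $\mathsf S$, which is monotone and sublinear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:embed}, it suffices to find the approximant in some
$\cG_\sigma$. Part (b) thus follows from Lemma~\ref{lem:tv}. For (a) and (c),
let $\eta=\min\{\delta,1\}/9$.

By Lemma~\ref{lem:tv}(i), choose $\sigma\in(0,1)$ and $h\in\cH_\sigma$ with
$A_1\,d(p,h)\le\eta$. Since $J(p)=0$, Lemma~\ref{lem:kl} shows that
\[
g=(1-\eta)h+\eta\phi_1\qquad\text{satisfies}\qquad J(g)\le4\eta .
\]
Moreover $g\in\cH_\sigma$, because
$\phi_1=\phi_{\sqrt{1-\sigma^2}}*\phi_\sigma$. By Lemma~\ref{lem:tv}(ii),
choose $h'\in\cG_\sigma$ with $A_\sigma\,d(g,h')\le\eta$. A second application
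of Lemma~\ref{lem:kl} shows that
\[
q=(1-\eta)h'+\eta\phi_\sigma\in\cG_\sigma
\qquad\text{satisfies}\qquad J(q)\le J(g)+4\eta\le8\eta<\delta .
\]
The triangle inequality along $p,h,g,h',q$ also gives
$d(p,q)\le6\eta<\delta$, so in case (c) the same $q$ meets both estimates.
\end{proof}

\subsection{Necessity of the Hypothesis}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Completing the square in \eqref{eq:model} shows that $\pi^\theta(\cdot|x)$ is a
convex combination of the finitely many Gaussians
$\cN(b_n+B_na_m(x),\varepsilon B_n)$. ReLU networks grow at most linearly, and
$\|y-b\|^2\ge\frac12\|y\|^2-\|b\|^2$. Hence there are $C,\kappa>0$ with
\[
\log\pi^\theta(y|x)\le C(1+\|x\|^2)-2\kappa\|y\|^2 .
\]
Let $p=\pi^*(y|x)$ and $\rho=e^{-\kappa\|y\|^2}\le1$. Since
$\log^+z\le\log z+1/z$ for $z>0$, wherever $p>0$ we have
\[
\log^+p+\kappa\|y\|^2
\le\log\frac p\rho+\frac\rho p+\kappa\|y\|^2
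\le\log\frac{p}{\pi^\theta(y|x)}+C(1+\|x\|^2)+\frac\rho p .
\]
The expectation of the right side under $\pi^*$ is at most
$\KL{\pi^*}{\pi^\theta}+C(1+\E\|x\|^2)+\int\rho\,dy$, which is finite.
\end{proof}

\end{document}
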